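# Multiplexing Gain from Channel Statistics Alone in Slow-Fading Massive MIMO: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—When channels are independent across time slots, a base station can learn their statistics but cannot predict their realizations. We determine how much spatial multiplexing such knowledge supports. We consider a downlink with $K$ single-antenna users and correlated Rayleigh block fading, where each user knows its own channel and the base station knows only the covariance matrices. These matrices are well conditioned and satisfy a quantitative linear independence condition, so the users cannot be separated by eigenspaces. We first show that rate-splitting multiple access (RSMA) with statistical linear precoding and Gaussian codebooks has a sum multiplexing gain of at most one. We then construct a space-time scheme whose gain is at least $\sqrt K/2-1/4$, and a variant whose gain is $8/7$ with only two users. Both require the array size to grow linearly, and the coherence time exponentially, with the signal-to-noise ratio. Finally, we prove an outer bound on the capacity region that holds for all codes, array sizes and coherence times, and that limits the gain to $\sqrt K$. The optimal gain for large arrays and slow fading is therefore $\Theta(\sqrt K)$.**

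## I. Introduction

Multi-antenna base stations normally rely on instantaneous channel state information at the transmitter (CSIT) to serve several users at once. Acquiring it is expensive in frequency-division duplex massive multiple-input multiple-output (MIMO) systems. Wang *et al.* [1] therefore proposed to learn precoders for rate-splitting multiple access (RSMA) [2] from reports of effective channel gains. In their model the channels are redrawn independently in every slot, so past reports are informative only about the channel distribution. This raises a basic question about learning-based beamforming: *once the distribution has been learned, how much multiplexing does it support by itself?*

Existing designs for statistical CSIT fall into two groups. The first exploits low-rank covariance matrices. Adhikary *et al.* [3] and Nam *et al.* [4] separated user groups by their eigenspaces, and Zhang *et al.* [5] allowed the eigenspaces to overlap. For two single-antenna users with full-rank covariances and receiver channel knowledge, the bounds of [5] on the sum multiplexing gain reduce to $1$ and $2$. The second group optimizes transmission for general covariances. It includes the statistical beamforming of Raghavan *et al.* [6], the designs of Wu *et al.* [7], and the RSMA scheme of Yin *et al.* [8]. To our knowledge, no gain above one has been obtained from statistics alone when the covariances are well conditioned and the users have the same coherence intervals.

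Known converses point the same way. Jafar and Goldsmith [9] showed that the gain is one under isotropic fading. Lapidoth *et al.* [10] proved a bound of $4/3$ for two users with imperfect CSIT. Davoodi and Jafar [11] showed that the gain is one for a fixed array when the channel coefficients have a bounded joint density over time, which excludes channels that stay constant over a slot. Gains without current CSIT have relied on other resources, such as staggered coherence patterns [12] or delayed CSIT [13]. Björnson *et al.* [14] showed that linearly independent covariances remove the pilot contamination limit of massive MIMO, but their precoders use fresh channel estimates in every coherence block.

We show that linearly independent covariances provide multiplexing gain without any channel estimate at the transmitter, and we determine the order of this gain. Our results concern Rayleigh block fading with receiver channel knowledge and well-conditioned covariances.

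- **Code Design**: Under a linear independence condition of the kind used in [14], we construct a scheme that gives each of $K$ users a multiplexing gain of $1/\lceil2\sqrt K\rceil$. A variant gives two users $4/7$ each. At signal-to-noise ratio (SNR) $p$, the schemes use about $p$ antennas and a coherence time exponential in $Kp$.
- **Outer Bound**: We prove that, for every code, the vector of multiplexing gains lies in the Euclidean unit ball. The sum gain is thus at most $\sqrt K$, and our scheme is asymptotically within a factor of two of optimal.
- **Comparison with Conventional RSMA**: We prove that complex-linear statistical precoding with Gaussian codebooks has a sum gain of at most one, with any number of rate-splitting layers.
- **Learning**: We show that finitely many gain reports suffice to configure the scheme, after which feedback can be switched off.

Because of the long coherence time, the construction establishes a capacity limit and is not a practical design.

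We build on several earlier ideas. Inverting large-scale coefficients after channel hardening appears in pilot contamination precoding [15]. Conjugated symbols and anticommuting matrices come from orthogonal space-time codes [16]–[18]. Our row-and-column arrangement was suggested by product-matrix codes [19]. The converse uses correlated virtual receivers in the spirit of Sato [20], together with the device of reconstructing one receiver from copies of another [10], [21]. The new ingredients are a code that carries $K$ streams in about $2\sqrt K$ sub-blocks, and an adaptively chosen chain of virtual receivers.

Section II presents the model, Section III the scheme, and Section IV the theorems. Section V gives examples and Section VI concludes. The proofs are in the appendices.

*Notation:* $(\cdot)^T$, $(\cdot)^H$ and $\overline{(\cdot)}$ denote transpose, Hermitian transpose and entrywise conjugate. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_i$ for a standard basis vector, $\mathbb I\{\cdot\}$ for an indicator, and $[x]^+=\max\{x,0\}$. Entropy and differential entropy are $H$ and $\mathsf h$. Logarithms are to base 2.

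## II. System Model and Problem Formulation

### A. Basic Model

A base station (BS) with $L$ antennas serves single-antenna users $k\in\mathcal K\triangleq\{1,\dots,K\}$ over $T$ slots. Each slot has $\tau$ channel uses.

**Channel:** In slot $t$, the BS sends $\mathbf X(t)\in\mathbb C^{L\times\tau}$ and user $k$ receives
$$\mathbf y_k(t)=\big(\mathbf h_k^H(t)\mathbf X(t)\big)^T+\mathbf n_k(t).\tag{1}$$
Here $\mathbf h_k(t)\sim\mathcal{CN}(\mathbf 0,\mathbf C_k)$ and $\mathbf n_k(t)\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ are mutually independent across users and slots. User $k$ knows its own channel realizations. The covariances are known to everyone.

**Message:** The messages $W_1,\dots,W_K$ are independent and uniform. A code maps them to $\mathbf X(1),\dots,\mathbf X(T)$ by an arbitrary function. The encoder has no access to current or past channel realizations or outputs.

**Transmit Power:** For a given $p\ge1$, we impose the long-term constraint
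$$\frac1{T\tau}\sum_{t=1}^T\mathbb E\|\mathbf X(t)\|_F^2\le p.\tag{2}$$

### B. Channel Statistics

**Assumption 1 (bounded conditioning):** There is a $\kappa\ge1$ such that $\mathbf I\preceq\mathbf C_k\preceq\kappa\mathbf I$ for all $k$.

**Assumption 2 (linear independence):** There is a $\delta>0$ such that, for all $k$ and all real $\{\lambda_l\}$,
$$\Big\|\mathbf C_k-\sum_{l\ne k}\lambda_l\mathbf C_l\Big\|_F^2\ge\delta L.\tag{3}$$

Under Assumption 1, every beam reaches all users with the same average power up to a factor $\kappa$. Assumption 2 is a finite-$L$ form of the asymptotic linear independence condition of [14].

### C. Problem Formulation

A rate tuple $(R_1,\dots,R_K)$, in bits per channel use, is achievable for $(p,L,\tau)$ if it lies in the closure of the rates of codes that satisfy (2) and whose average error probabilities vanish as $T\to\infty$. Let $R^*(p,L,\tau)$ be the sum capacity.

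Fix $K$ and a family of covariance tuples indexed by an unbounded set of array sizes $L$. A vector $\mathbf d\in\mathbb R_{\ge0}^K$ is an *achievable gain vector* if there are choices $L(p)$, $\tau(p)$ and achievable rates such that
$$\liminf_{p\to\infty}\frac{R_k}{\log p}\ge d_k,\quad\forall k.\tag{4}$$
We seek $d^*$, the supremum of $\sum_kd_k$ over such vectors. Unlike the degrees of freedom of a fixed channel, $d^*$ lets the array size and the coherence time grow with the SNR.

## III. Algorithm Design

We call the scheme GSR (Grid Space-time coding for RSMA). It is designed from Hermitian matrices $\hat{\mathbf C}_k$ that satisfy (3) and
$$\|\hat{\mathbf C}_k-\mathbf C_k\|_F\le1.\tag{5}$$
When the statistics are known, we take $\hat{\mathbf C}_k=\mathbf C_k$. The scheme has an integer parameter $N\ge1$, the number of beams per user. We define
$$M\triangleq\min\{p,L,N\},\qquad\rho\triangleq\sqrt\delta\,M/K.$$

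### A. Zero-Forcing on Average Channel Gains

In the real space of Hermitian matrices, let $\boldsymbol\Delta_l$ be the component of $\hat{\mathbf C}_l$ orthogonal to all $\hat{\mathbf C}_k$ with $k\ne l$. Then $\mathbf Q_l\triangleq\boldsymbol\Delta_l/\|\boldsymbol\Delta_l\|_F^2$ satisfies
$$\operatorname{tr}(\mathbf Q_l\hat{\mathbf C}_k)=\mathbb I\{k=l\},\qquad\|\mathbf Q_l\|_F^2\le\frac1{\delta L}.\tag{6}$$

Write the eigendecomposition $\mathbf Q_l=\sum_i\mu_i\mathbf u_i\mathbf u_i^H$ and let $\Lambda_l=\sum_i|\mu_i|$. For each $m=1,\dots,N$, independently draw an index $i$ with probability $|\mu_i|/\Lambda_l$, and set
$$\mathbf p_{l,m}=\sqrt{\Lambda_l/N}\,\mathbf u_i,\qquad\sigma_{l,m}=\operatorname{sign}(\mu_i).\tag{7}$$
A new draw is used in each slot. Like the codebooks, the draws are made offline and are known to all terminals. Since $\Lambda_l\le\sqrt L\|\mathbf Q_l\|_F$, every draw satisfies
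$$\sum_m\|\mathbf p_{l,m}\|^2=\Lambda_l\le\delta^{-1/2}.\tag{8}$$

Define the signed sum of effective channel gains
$$q_l(\mathbf h)\triangleq\sum_{m=1}^N\sigma_{l,m}|\mathbf h^H\mathbf p_{l,m}|^2.\tag{9}$$
For large $L$ and $N$, $q_l(\mathbf h_k)$ concentrates at $\mathbb I\{k=l\}$. It therefore suffices to build a code in which stream $l$ arrives with coefficient $q_l(\mathbf h)$.

### B. The Grid Space-Time Code

Let $F=2^{KN}$ and identify the pairs $(l,m)$ with $\alpha\in\{1,\dots,KN\}$. The real $F\times F$ Jordan–Wigner matrices
$$\mathbf E_\alpha=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(\alpha-1)}\otimes\begin{bmatrix}0&1\\0&0\end{bmatrix}\otimes\mathbf I_2^{\otimes(KN-\alpha)}$$
satisfy
$$\mathbf E_\alpha\mathbf E_\beta+\mathbf E_\beta\mathbf E_\alpha=\mathbf 0,\qquad\mathbf E_\alpha\mathbf E_\beta^T+\mathbf E_\beta^T\mathbf E_\alpha=\mathbb I\{\alpha=\beta\}\mathbf I.\tag{10}$$

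Let $S=\lceil2\sqrt K\rceil$, $a=\lfloor S/2\rfloor$ and $b=\lceil S/2\rceil$. Since $ab=\lfloor S^2/4\rfloor\ge K$, we can assign the users to distinct cells $(i_k,j_k)$ of an $a\times b$ grid. Let $\mathcal I_i$ and $\mathcal J_j$ be the sets of users in row $i$ and in column $j$.

A frame carries one private vector $\mathbf s_k\sim\mathcal{CN}(\mathbf 0,\mathbf I_F)$ per user. It consists of $a+b=S$ sub-blocks of length $F$, one for each row and one for each column:
$$\begin{aligned}
\mathbf X_i^{\rm row}&=\sqrt\rho\sum_{k\in\mathcal I_i}\ \sum_{l\in\mathcal J_{j_k}}\sum_m\mathbf p_{l,m}(\mathbf E_{l,m}\mathbf s_k)^T,\\
\mathbf X_j^{\rm col}&=\sqrt\rho\sum_{k\in\mathcal J_j}\ \sum_{l\in\mathcal I_{i_k}}\sum_m\sigma_{l,m}\mathbf p_{l,m}(\mathbf E_{l,m}^T\overline{\mathbf s_k})^T.
\end{aligned}\tag{11}$$

### C. Combining at the Users

A user with channel $\mathbf h$ forms
$$\mathbf A_j=\sum_{l\in\mathcal J_j}\sum_m(\mathbf h^H\mathbf p_{l,m})\mathbf E_{l,m},\qquad
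\mathbf B_i=\sum_{l\in\mathcal I_i}\sum_m\sigma_{l,m}\overline{(\mathbf h^H\mathbf p_{l,m})}\,\mathbf E_{l,m}^T.$$
Row $i_k$ and column $j_k$ have only user $k$ in common. Hence (10) gives
$$\mathbf B_{i_k}\mathbf A_{j_k}+\mathbf A_{j_k}\mathbf B_{i_k}=q_k(\mathbf h)\mathbf I.\tag{12}$$
By (1) and (11), the received sub-blocks satisfy
$$\mathbf y_i^{\rm row}=\sqrt\rho\sum_{k\in\mathcal I_i}\mathbf A_{j_k}\mathbf s_k+\mathbf n_i^{\rm row},\qquad
\overline{\mathbf y_j^{\rm col}}=\sqrt\rho\sum_{k\in\mathcal J_j}\mathbf B_{i_k}\mathbf s_k+\overline{\mathbf n_j^{\rm col}}.$$
The user computes
$$\hat{\mathbf s}\triangleq\frac1{\sqrt\rho}\Big(\sum_i\mathbf B_i\mathbf y_i^{\rm row}+\sum_j\mathbf A_j\overline{\mathbf y_j^{\rm col}}\Big)=\sum_{l=1}^Kq_l(\mathbf h)\mathbf s_l+\mathbf w,\tag{13}$$
where $\mathbf w$ is the filtered noise. The equality follows from (12) and holds for every $\mathbf h$. All users apply the same rule, and a user's covariance determines which stream survives.

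### D. Rate-Splitting Scheme

The private streams use power at most $M/2$. A common stream with power $p/2$ is superposed on them, as summarized in Algorithm 1.

**Algorithm 1** Grid Space-time coding for RSMA (GSR)

> **Input:** $\{\hat{\mathbf C}_k\}$, $\delta$, $p$, $N$, and a slot length $\tau$ divisible by $SF$.
>
> **Initialization:** Compute $\{\mathbf Q_l\}$ and assign the users to grid cells. Split the messages, and encode one common stream and $K$ private streams with independent Gaussian codebooks.
>
> *% Transmission in each slot*
> 1. Use the beams drawn for this slot according to (7).
> 2. Fill the slot with frames (11).
> 3. Add $\sqrt{p/2}\,\mathbf e_1\mathbf s_{\rm c}^T$, where $\mathbf s_{\rm c}\in\mathbb C^\tau$ holds the common symbols.
>
> *% Decoding at each user after $T$ slots*
>
> 4. Decode and subtract the common stream.
> 5. Apply (13) to every frame and decode the private stream.

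## IV. Performance Analysis

### A. Achievable Rates

**Theorem 1:** Suppose that Assumptions 1 and 2 hold and that $\tau$ is a multiple of $\lceil2\sqrt K\rceil2^{KN}$. Then GSR satisfies (2) and simultaneously achieves a common rate and private rates
$$R_{\rm c}\ge\log\frac{p}{6\kappa M},\qquad R_{{\rm p},k}\ge\frac1{\lceil2\sqrt K\rceil}\log\frac{\delta M}{5\kappa^2K^2},\quad\forall k,\tag{14}$$
where $M=\min\{p,L,N\}$. In particular,
$$R^*(p,L,\tau)\ge\log p+\Big(\frac K{\lceil2\sqrt K\rceil}-1\Big)\log M-c_1,\tag{15}$$
where $c_1$ depends only on $K$, $\kappa$ and $\delta$.

The coefficient of $\log M$ in (15) is positive for $K\ge6$. For fewer users, we remove redundant symbols from the frame.

**Theorem 2:** Suppose that $K=2$, that Assumptions 1 and 2 hold, and that $\tau$ is a multiple of $14\cdot4^N$. Then both users can simultaneously achieve the rate $\frac47\log M-c_2$, where $c_2$ depends only on $\kappa$ and $\delta$.

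**Remark 1:** The three arguments of $M$ correspond to noise, incomplete channel hardening, and the number of beams that fit in a slot. Since $N$ is logarithmic in $\tau$, the rate improvement in (15) grows at most doubly logarithmically with the coherence time.

### B. Outer Bound

**Theorem 3:** Suppose that Assumption 1 holds. For all $L$ and $\tau$, every achievable rate tuple satisfies
$$\sum_{k=1}^K\big([R_k-\log\kappa]^+\big)^2\le\big(\log(2+2p)\big)^2.\tag{16}$$
Consequently, $R^*(p,L,\tau)\le\sqrt K\log(2+2p)+K\log\kappa$.

**Remark 2:** Theorem 3 holds at finite SNR and places no restriction on the encoder or the decoders. In particular, it covers lattice codes and dirty paper coding.

### C. Limit of Conventional Precoding

A *conventional scheme* sends $\mathbf X=\sum_is_i\mathbf P_i$ in each slot, where the matrices $\mathbf P_i\in\mathbb C^{L\times\tau}$ are fixed and the symbols $s_i$ are independent $\mathcal{CN}(0,1)$. The symbols are partitioned into independently coded streams. User $k$ decodes a set $\mathcal D_k$ of streams and treats the rest as noise, and each stream is decoded by some user. The total rate $r(\mathcal U)$ of any $\mathcal U\subseteq\mathcal D_k$ must obey
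$$\tau\,r(\mathcal U)\le I(\mathbf s_{\mathcal U};\mathbf y_k\mid\mathbf s_{\mathcal D_k\setminus\mathcal U},\mathbf h_k).\tag{17}$$
This class includes space division multiple access, power-domain non-orthogonal multiple access, and multi-layer RSMA with statistical precoders and arbitrary symbol extensions within a slot.

**Theorem 4:** Under Assumption 1, the sum-rate of every conventional scheme is at most $\log(1+\kappa p)+(K-1)\log\kappa$, for all $L$ and $\tau$.

**Remark 3:** The bound applies however the precoders were learned, provided that they do not depend on the current channel. GSR escapes it because (11) contains both $\mathbf s_k$ and $\overline{\mathbf s_k}$.

### D. The Square-Root Law

**Theorem 5:** Let $K\ge2$, and suppose that Assumptions 1 and 2 hold with $\kappa$ and $\delta$ independent of $L$. Then the gain defined in Section II-C satisfies
$$\max\Big\{\frac87,\ \frac{\sqrt K}2-\frac14\Big\}\le d^*\le\sqrt K.\tag{18}$$
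Moreover, every achievable gain vector has $\|\mathbf d\|\le1$, and every nonnegative $\mathbf d$ with $\|\mathbf d\|\le1/(3\sqrt{1+\ln K})$ is achievable.

### E. Learning from Effective Channel Gains

Now suppose that only $\kappa$ and $\delta$ are known initially. During a training period, the BS probes one unit-norm beam $\mathbf p$ per slot. As in [1], each user reports $|\mathbf h_k^H(t)\mathbf p|^2$ without error.

**Theorem 6:** Suppose that Assumptions 1 and 2 hold, that $\delta L\ge4K^2$, and that $\eta\in(0,1)$. After $L^2\lceil12K\kappa^2L^2/\eta\rceil$ training slots, the BS can form finitely described estimates $\hat{\mathbf C}_k$ with the following property. With probability at least $1-\eta$, GSR designed from these estimates, with $\tau$ as in Theorem 1, supports the rates (14) with $\delta$ replaced by $\delta/4$.

**Remark 4:** The estimates are announced to the users once, and no further feedback is used. The training length does not depend on $T$ or $p$.

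## V. Examples

*1) Nearly Isotropic Users:* Let $K$ divide $L$, and let $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_K$ project onto disjoint groups of $L/K$ antennas. Take $\mathbf C_k=\mathbf I+\theta\boldsymbol\Pi_k$ for any fixed $\theta>0$, so that $\kappa=1+\theta$. The matrix
$$\frac K{\theta L}\Big(\boldsymbol\Pi_l-\frac{\mathbf I}{K+\theta}\Big)$$
has inner product $\mathbb I\{k=l\}$ with $\mathbf C_k$ and squared Frobenius norm at most $K/(\theta^2L)$. By the Cauchy–Schwarz inequality, (3) holds with $\delta=\theta^2/K$. For $K=100$, Theorems 1 and 3 give $5\le d^*\le10$, however small $\theta$ is.

*2) Exponential Correlation:* Let $\mathbf C_k$ be the Hermitian Toeplitz matrix with first row $(1,t_k,t_k^2,\dots)$, as in [8], where the $t_k$ are distinct and $|t_k|<1$. Its eigenvalues lie between $(1-|t_k|)/(1+|t_k|)$ and the reciprocal of that number. The matrix $[\operatorname{tr}(\mathbf C_k\mathbf C_l)/L]$ converges to the Gram matrix of the two-sided correlation sequences, which are linearly independent by the Vandermonde determinant. After a common rescaling, both assumptions hold for all large $L$.

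*3) Role of the Assumptions:* If all covariances are equal, user 1 can decode every message and $d^*=1$. If the covariances have orthogonal supports, beamforming gives gain $K$. Thus neither assumption can simply be dropped from Theorem 5.

## VI. Conclusion

For large arrays, slow Rayleigh fading and receiver channel knowledge, well-conditioned covariances that satisfy (3) support a multiplexing gain of order $\sqrt K$ without instantaneous CSIT. No code achieves a higher order, while conventional statistical RSMA is limited to gain one. Two questions remain open: the exact constant in (18), and whether an exponentially long coherence time is necessary.

## Appendix A: Derivations of the Achievable Rates

In this appendix, we prove Theorems 1 and 2. The proofs use only Assumption 1, the bound (5), and condition (3) for the matrices $\hat{\mathbf C}_k$.

Let $\Omega_k$ consist of $\mathbf h_k$ and the beam draws in one slot. Each slot is one use of a memoryless channel with output $(\mathbf y_k,\Omega_k)$. Superposition coding with successive decoding [22] achieves
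$$R_{\rm c}=\min_k\frac1\tau I(\mathbf s_{\rm c};\mathbf y_k\mid\Omega_k),\qquad R_{{\rm p},k}=\frac1\tau I(\mathbf S_k;\hat{\mathbf S}_k\mid\Omega_k),$$
where $\mathbf S_k$ collects the private symbols of user $k$ in the slot and $\hat{\mathbf S}_k$ collects the outputs of (13). The usual averaging argument fixes the beam draws together with the codebooks.

We use the following standard bound. Let $\mathbf s\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$ be independent of $\Omega$, and let an estimate $\hat{\mathbf s}$ have error $e(\Omega)=\frac1n\mathbb E[\|\hat{\mathbf s}-\mathbf s\|^2\mid\Omega]$. Since $\mathsf h(\mathbf s\mid\hat{\mathbf s},\Omega)\le\mathsf h(\mathbf s-\hat{\mathbf s}\mid\Omega)\le n\,\mathbb E\log(\pi\mathrm e\,e(\Omega))$, we have
$$\frac1nI(\mathbf s;\hat{\mathbf s}\mid\Omega)\ge-\mathbb E\log e(\Omega)\ge-\log\mathbb E\,e(\Omega).\tag{19}$$

### Proof of Theorem 1

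**Bounding the power.** Taking traces in (10) gives
$$\operatorname{tr}(\mathbf E_\beta^T\mathbf E_\alpha)=\tfrac F2\,\mathbb I\{\alpha=\beta\}.\tag{20}$$
A column contains at most $a$ users and a row at most $b$. By (8), (20) and the independence of the streams, the expected energy of a frame is at most $\rho\frac F2K(a+b)\delta^{-1/2}$. The frame has $(a+b)F$ channel uses, so the private power is at most $\rho K/(2\sqrt\delta)=M/2$. Together with the common stream, the power is at most $p$.

**Bounding the interference.** The Gaussian quadratic form $\mathbf h_k^H\mathbf Q_l\mathbf h_k$ has variance $\|\mathbf C_k^{1/2}\mathbf Q_l\mathbf C_k^{1/2}\|_F^2\le\kappa^2/(\delta L)$. By (5) and (6), its mean differs from $\mathbb I\{k=l\}$ by at most $(\delta L)^{-1/2}$.

Given $\mathbf h_k$, the quantity $q_l(\mathbf h_k)$ is an unbiased $N$-sample estimate of this quadratic form. Since $\mathbb E|\mathbf h_k^H\mathbf u|^4\le2\kappa^2$ for every unit vector $\mathbf u$, its expected conditional variance is at most $2\kappa^2\Lambda_l^2/N$. Therefore
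$$\mathbb E\big(q_l(\mathbf h_k)-\mathbb I\{k=l\}\big)^2\le\frac{\kappa^2+1}{\delta L}+\frac{2\kappa^2}{\delta N}\le\frac{4\kappa^2}{\delta M}.\tag{21}$$

**Bounding the noise.** Let $\nu=\sum_{l,m}|\mathbf h_k^H\mathbf p_{l,m}|^2$, so that $\mathbb E\nu\le\kappa K\delta^{-1/2}$. By (20),
$$\mathbb E[\|\mathbf w\|^2\mid\Omega_k]=\frac1\rho\Big(\sum_i\|\mathbf B_i\|_F^2+\sum_j\|\mathbf A_j\|_F^2\Big)=\frac{F\nu}\rho.$$

**Private rate.** By (13), the error of $\hat{\mathbf s}$ as an estimate of $\mathbf s_k$ is
$$e(\Omega_k)=\sum_l\big(q_l(\mathbf h_k)-\mathbb I\{k=l\}\big)^2+\nu/\rho.$$
Its mean is at most $(4\kappa^2K+\kappa K^2)/(\delta M)\le5\kappa^2K^2/(\delta M)$. User $k$ has $\tau/S$ private symbols per slot, so (19) gives the second bound in (14).

**Common rate.** Let $g=\mathbf h_k^H\mathbf e_1$, and estimate $\mathbf s_{\rm c}$ by $\mathbf y_k/(g\sqrt{p/2})$. The error is $2v/(p|g|^2)$, where $v$ is the conditional power of the private signals plus noise. We have $\mathbb Ev\le1+\kappa M/2\le3\kappa M/2$.

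Since $|g|^2$ is exponential with mean at least one, $\mathbb E\log|g|^2\ge-\gamma\log\mathrm e>-1$, where $\gamma$ is Euler's constant. The first inequality in (19) and Jensen's inequality give $R_{\rm c}\ge\log(p/(6\kappa M))$. Adding the rates proves (15). ∎

### Proof of Theorem 2

Here $a=1$ and $b=2$. Place user $j$ in column $j$ and write $\mathbf B=\mathbf B_1$. Add three indices $\alpha_1,\alpha_2,\beta$ to the family (10), so that $F=2^{2N+3}$. Let $\mathbf p_0=\delta^{-1/4}\mathbf e_1$ and $u=\mathbf h^H\mathbf p_0$, which is nonzero almost surely.

Add $\sqrt\rho\sum_j\mathbf p_0(\mathbf E_{\alpha_j}\mathbf s_j)^T$ to the row sub-block, and add $\sqrt\rho\,\mathbf p_0(\mathbf E_\beta^T\overline{\mathbf s_j})^T$ to column sub-block $j$. This replaces $\mathbf A_j$ by $\mathbf A_j+u\mathbf E_{\alpha_j}$ and $\mathbf B$ by $\mathbf B+\overline u\mathbf E_\beta^T$, and we keep the same names for the new matrices. Identity (12) still holds. Up to the factor $\sqrt\rho$, the noiseless inputs to the combiner are $\mathbf A_1\mathbf s_1+\mathbf A_2\mathbf s_2$, $\mathbf B\mathbf s_1$ and $\mathbf B\mathbf s_2$.

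**Removing redundant symbols.** Define
$$\mathbf D_j=u^{-1}\mathbf E_{\alpha_j}^T,\qquad\mathbf G=\mathbf A_1\mathbf D_1+\mathbf A_2\mathbf D_2-\mathbf A_1\mathbf D_1\mathbf A_2\mathbf D_2,\qquad\mathbf G'=\overline u^{-1}\mathbf B\mathbf E_\beta.$$
By (10), $\mathbf A_j\mathbf D_{j'}+\mathbf D_{j'}\mathbf A_j=\mathbb I\{j=j'\}\mathbf I$. Thus
$$\mathbf I-\mathbf G=\mathbf D_1\mathbf A_1\mathbf D_2\mathbf A_2=-\mathbf D_1\mathbf D_2\mathbf A_1\mathbf A_2.$$
The matrices $\mathbf A_1$ and $\mathbf A_2$ anticommute and square to zero, so $\mathbf G\mathbf A_j=\mathbf A_j$. Similarly, $\mathbf E_\beta\mathbf B+\mathbf B\mathbf E_\beta=\overline u\mathbf I$ and $\mathbf B^2=\mathbf 0$ give $\mathbf G'\mathbf B=\mathbf B$.

Index the $F$ positions by binary strings. The columns of $\mathbf G$ vanish where bits $\alpha_1$ and $\alpha_2$ both equal 1. The columns of $\mathbf G'$ vanish where bit $\beta$ equals 0. The BS omits the former positions from the row sub-block and the latter from both column sub-blocks. The frame length becomes $3F/4+F/2+F/2=7F/4=14\cdot4^N$.

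The user inserts zeros at the omitted positions, and applies $\mathbf G$ to the row sub-block and $\mathbf G'$ to the conjugated column sub-blocks. This restores the noiseless inputs exactly. It then applies (13).

**Bounding the rate.** The added terms at most double the frame energy bound, and the frame shrinks by a factor $12/7$. Hence $\rho=\sqrt\delta M/8$ keeps the power below $M/2$.

Let $\nu'=\nu+|u|^2$ and $\chi=\nu'/|u|^2\ge1$. By (10), $\mathbf A_j\mathbf A_j^H+\mathbf A_j^H\mathbf A_j\preceq\nu'\mathbf I$, so $\|\mathbf A_j\|^2\le\nu'$. Likewise $\|\mathbf B\|^2\le\nu'$. It follows that $\|\mathbf G\|\le3\chi$ and $\|\mathbf G'\|\le\chi$, and so
$$e(\Omega_k)\le\chi^2\Big[\sum_l\big(q_l(\mathbf h_k)-\mathbb I\{k=l\}\big)^2+\frac{11\nu'}\rho\Big].$$
By (21) and $\mathbb E\nu'\le3\kappa\delta^{-1/2}$, the bracket has mean at most $272\kappa^2/(\delta M)$. Also, $\mathbb E\log\chi\le\log\mathbb E\nu'-\mathbb E\log|u|^2\le\log(6\kappa)$. Each user has $F$ symbols per $7F/4$ channel uses, so (19) gives the rate
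$$\frac47\Big[\log\frac{\delta M}{272\kappa^2}-2\log(6\kappa)\Big].\qquad∎$$

## Appendix B: Proof of the Outer Bound

In this appendix, we prove Theorem 3. Fix a code of length $n=T\tau$ with rates $R_k=H(W_k)/n$, and write $W=(W_1,\dots,W_K)$. By Fano's inequality, the entropy of $W_k$ given all outputs and channels of user $k$ is at most $n\xi$, where $\xi\to0$ along a reliable sequence of codes.

### Step 1: A chain of virtual receivers

Let $\varepsilon=\kappa^{-1/2}$, and let $k_1,k_2,\dots$ be any finite list of users. Independently in each slot, draw jointly circularly symmetric Gaussian vectors $\mathbf b_1,\mathbf b_2,\dots$ with
$$\mathbb E\,\mathbf b_j\mathbf b_j^H=\mathbf C_{k_j},\qquad\mathbb E\,\mathbf b_j\mathbf b_{j+1}^H=-\frac\varepsilon2\mathbf C_{k_{j+1}},\qquad\mathbb E\,\mathbf b_i\mathbf b_j^H=\mathbf 0\ \text{ if }|i-j|>1.\tag{22}$$

To see that (22) is a valid covariance, take any vectors $\mathbf v_j$ and set $\alpha_j=\|\mathbf C_{k_j}^{1/2}\mathbf v_j\|$. Since $\mathbf C_{k_{j+1}}\preceq\kappa\mathbf C_{k_j}$, we have $|\mathbf v_j^H\mathbf C_{k_{j+1}}\mathbf v_{j+1}|\le\sqrt\kappa\,\alpha_j\alpha_{j+1}$. The quadratic form of (22) is therefore at least $\sum_j\alpha_j^2-\sum_j\alpha_j\alpha_{j+1}\ge0$.

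Independently in each channel use, draw scalar noises $z_1,z_2,\dots$ according to (22) with every $\mathbf C_k$ replaced by 1. The variances $\omega_j$ of $z_j$ given $z_1,\dots,z_{j-1}$ satisfy $\omega_1=1$ and $\omega_{j+1}=1-\varepsilon^2/(4\omega_j)$. By induction,
$$\omega_j\ge1/2.\tag{23}$$

The virtual channels, the virtual noises and $W$ are mutually independent. Let $Y_j\in\mathbb C^n$ be the output (1) over all slots with channel $\mathbf b_j$ and noise $z_j$, and write $Y_{<j}=(Y_1,\dots,Y_{j-1})$.

All information quantities below are conditioned on the virtual channels. A quantity involving only $W,Y_1,\dots,Y_j$ is unchanged by additionally conditioning on later channels. By (22), its value depends only on $k_1,\dots,k_j$. We may therefore choose each user in the list after evaluating the quantities determined by its predecessors. All differential entropies below are finite by (2) and (23).

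### Step 2: Entropy inequalities

Define
$$x_k^{(j)}=\frac1nH(W_k\mid W_1,\dots,W_{k-1},Y_{<j}),\qquad m_j=\frac1n\mathsf h(Y_j\mid Y_{<j})-\log\frac{\pi\mathrm e}2+\xi,$$
and let $c=\log\kappa+2\xi$. Then $x_k^{(1)}=R_k$, and $x_k^{(j)}$ is nonincreasing in $j$. The Gaussian entropy bound, Assumption 1 and (2) give
$$m_1\le\log(2+2\kappa p)+\xi.\tag{24}$$
Virtual receiver $j$ has the same joint law with $W$ as user $k_j$, so
$$x_{k_j}^{(j+1)}\le\xi.\tag{25}$$
The input is a function of $W$, so the chain rule and (23) give
$$\sum_k\big(x_k^{(j)}-x_k^{(j+1)}\big)=\frac1nI(W;Y_j\mid Y_{<j})\le m_j-\xi.\tag{26}$$

We claim that, for every choice of $k_{j+1}$,
$$m_{j+1}\le m_j-x_{k_j}^{(j)}+c.\tag{27}$$

To prove this, let $Y'=Y_j+\varepsilon Y_{j+1}$. It is the output for the channel $\mathbf b'=\mathbf b_j+\varepsilon\mathbf b_{j+1}$ and the noise $z'=z_j+\varepsilon z_{j+1}$. By (22),
$$\mathbb E\,\mathbf b'\mathbf b'^H=\mathbf C_{k_j}-\varepsilon^2\mathbf C_{k_{j+1}}+\varepsilon^2\mathbf C_{k_{j+1}}=\mathbf C_{k_j}.$$
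Moreover, $\mathbf b'$ has the same covariance as $\mathbf b_j$ with each $\mathbf b_i$, $i<j$. The same statements hold for $z'$.

Replacing $(\mathbf b_j,Y_j)$ by $(\mathbf b',Y')$ thus preserves the joint law with $W$ and the first $j-1$ virtual receivers. In particular, $\mathsf h(Y'\mid Y_{<j})=\mathsf h(Y_j\mid Y_{<j})$ and $H(W_{k_j}\mid Y')\le n\xi$. By scaling,
$$\mathsf h(Y'\mid Y_j,Y_{<j})=\mathsf h(Y_{j+1}\mid Y_j,Y_{<j})-n\log\kappa.$$
Subtracting gives
$$I(Y';Y_j\mid Y_{<j})=n(m_j-m_{j+1}+\log\kappa).$$
On the other hand, both outputs decode $W_{k_j}$, so
$$\begin{aligned}
I(Y';Y_j\mid Y_{<j})&\ge I(W_{k_j};Y_j\mid Y_{<j})-H(W_{k_j}\mid Y',Y_{<j})\\
&\ge H(W_{k_j}\mid Y_{<j})-2n\xi\ \ge\ n\big(x_{k_j}^{(j)}-2\xi\big).
\end{aligned}$$
This proves (27).

### Step 3: Greedy selection

Let $\lambda_j=\max_kx_k^{(j)}$, which depends only on $k_1,\dots,k_{j-1}$, and choose $k_j$ to attain it. Stop at the first index $J$ with $\lambda_J\le c$. By (25), no user is chosen twice before stopping, so $J\le K+1$. Define the potential
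$$\Phi_j=\sum_k\big([x_k^{(j)}-c]^+\big)^2,$$
so that $\Phi_J=0$.

For $j<J$, inequalities (25) and (26) yield
$$0\le\sum_{k\ne k_j}\big(x_k^{(j)}-x_k^{(j+1)}\big)\le m_j-\lambda_j.\tag{28}$$
The function $x\mapsto([x-c]^+)^2$ has slope at most $2(\lambda_j-c)$ on $[0,\lambda_j]$. Therefore
$$\Phi_j-\Phi_{j+1}\le(\lambda_j-c)^2+2(\lambda_j-c)(m_j-\lambda_j)=(m_j-c)^2-(m_j-\lambda_j)^2.\tag{29}$$

If $j+1<J$, then (28) gives $m_{j+1}\ge\lambda_{j+1}>c$. Together with (27), this shows that $0\le m_{j+1}-c\le m_j-\lambda_j$. For $J>1$, summing (29) over $j<J$ thus gives $\Phi_1\le(m_1-c)^2$, where $0\le m_1-c\le\log(2+2p)$ by (28) and (24). Hence
$$\sum_k\big([R_k-\log\kappa-2\xi]^+\big)^2\le\big(\log(2+2p)\big)^2.$$
This also holds when $J=1$, since then $\Phi_1=0$. Letting $\xi\to0$ proves (16). The sum-rate bound follows from the Cauchy–Schwarz inequality. ∎

## Appendix C: Proof of the Limit of Conventional Precoding

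In this appendix, we prove Theorem 4. Let $\mathcal U_k=\mathcal D_k\setminus\bigcup_{l<k}\mathcal D_l$. These sets partition the streams. Let $\mathbf V_k(\mathbf h)$ be the matrix with columns $(\mathbf h^H\mathbf P_i)^T$, where $i$ ranges over the symbols of $\mathcal U_k\cup\dots\cup\mathcal U_K$. Define
$$f_k(\mathbf h)=\log\det\big(\mathbf I_\tau+\mathbf V_k(\mathbf h)\mathbf V_k(\mathbf h)^H\big),\qquad f_{K+1}=0.$$
The streams are independent, and $\mathcal D_k\setminus\mathcal U_k\subseteq\bigcup_{l<k}\mathcal U_l$. Hence (17) gives
$$\tau r(\mathcal U_k)\le I(\mathbf s_{\mathcal U_k};\mathbf y_k\mid\mathbf s_{\mathcal U_1},\dots,\mathbf s_{\mathcal U_{k-1}},\mathbf h_k)=\mathbb Ef_k(\mathbf h_k)-\mathbb Ef_{k+1}(\mathbf h_k).\tag{30}$$

By the Cauchy–Binet formula, the determinant defining $f_k$ is a sum of squared moduli of polynomials in $\overline{\mathbf h}$. Thus $\zeta\mapsto f_k(\mathbf h+\zeta\mathbf g)$ is subharmonic on $\mathbb C$ for all $\mathbf h$ and $\mathbf g$. Averaging over $|\zeta|=1$ shows that $\mathbb Ef_k(\mathbf h+\mathbf g)\ge f_k(\mathbf h)$ whenever $\mathbf g$ is circularly symmetric Gaussian.

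Take $\mathbf g\sim\mathcal{CN}(\mathbf 0,\kappa\mathbf C_k-\mathbf C_{k+1})$ independent of $\mathbf h_{k+1}$. Then $\mathbf h_{k+1}+\mathbf g$ has the law of $\sqrt\kappa\,\mathbf h_k$, and so
$$\mathbb Ef_{k+1}(\mathbf h_{k+1})\le\mathbb Ef_{k+1}(\sqrt\kappa\,\mathbf h_k)\le\mathbb Ef_{k+1}(\mathbf h_k)+\tau\log\kappa.$$
Summing (30) bounds the sum-rate by $\mathbb Ef_1(\mathbf h_1)/\tau+(K-1)\log\kappa$. Jensen's inequality and (2) give $\mathbb Ef_1(\mathbf h_1)\le\tau\log(1+\kappa p)$. ∎

## Appendix D: Proofs of the Square-Root Law and the Learning Guarantee

### Proof of Theorem 5

The upper bounds follow from (16), which is uniform in $L$ and $\tau$.

For the lower bounds, choose $L,N\ge p$, so that $M=p$. Every subset of users inherits both assumptions. Theorem 2 then gives $d^*\ge8/7$, and Theorem 1 gives
$$d^*\ge\frac K{\lceil2\sqrt K\rceil}\ge\frac{K-1/4}{2\sqrt K+1}=\frac{\sqrt K}2-\frac14.$$

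For the last claim, order the entries so that $d_1\ge\dots\ge d_K$, and set $d_{K+1}=0$. Serve users $1,\dots,m$ by GSR in a fraction $(d_m-d_{m+1})\lceil2\sqrt m\rceil$ of the slots, with $\tau$ a common multiple of the frame lengths. User $k$ obtains gain $\sum_{m\ge k}(d_m-d_{m+1})=d_k$. The fractions sum to at most
$$d_1+2\sum_md_m\big(\sqrt m-\sqrt{m-1}\big)\le3\sum_m\frac{d_m}{\sqrt m}\le3\|\mathbf d\|\sqrt{1+\ln K}\le1.\qquad∎$$

### Proof of Theorem 6

Use the $L^2$ beams $\mathbf e_i$, $(\mathbf e_i+\mathbf e_j)/\sqrt2$ and $(\mathbf e_i+\mathrm i\,\mathbf e_j)/\sqrt2$, where $i<j$. For a user with covariance $\mathbf C$, the mean gains are
$$C_{ii},\qquad\tfrac12(C_{ii}+C_{jj})+\operatorname{Re}C_{ij},\qquad\tfrac12(C_{ii}+C_{jj})-\operatorname{Im}C_{ij}.$$

Probe each beam in $n_0=\lceil12K\kappa^2L^2/\eta\rceil$ separate slots. Each user's sample means are independent and have variance at most $\kappa^2/n_0$. Solving for the entries gives a Hermitian estimate whose expected squared Frobenius error is at most $3\kappa^2L^2/n_0$.

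By Markov's inequality and a union bound, all $K$ errors are at most $1/2$ with probability at least $1-\eta$. Round each estimate to a Hermitian matrix with rational real and imaginary parts, within Frobenius distance $1/2$. On this event, (5) holds.

For real $\boldsymbol\lambda$, let $Z=\|\sum_l\lambda_l\mathbf C_l\|_F$. Assumption 2 gives $|\lambda_l|\le Z/\sqrt{\delta L}$ for every $l$. Since $\delta L\ge4K^2$,
$$\Big\|\sum_l\lambda_l\hat{\mathbf C}_l\Big\|_F\ge Z-\sum_l|\lambda_l|\ge\frac Z2.$$
Thus the estimates satisfy (3) with $\delta/4$, and the proof of Theorem 1 in Appendix A applies. ∎
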